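\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{lemma}[Thm]{Lemma}
\newtheorem{corollary}[Thm]{Corollary}
\newcommand{\Sp}{{\rm Spark}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}

\title{The Spark of Frequency Agile Radar\\ with Finitely Many Carriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A frequency agile radar (FAR) that draws the carriers of its $N$ pulses from a continuum identifies every on-grid scene of $N/2$ targets. This paper asks how many carriers are needed to retain that guarantee. For $N$ a power of two and a fixed number $M$ of range bins, we prove that $Q$ carriers identify $(1/2-o(1))N$ targets if and only if $Q/\sqrt N\to\infty$. Below this threshold the loss comes in jumps. For $Q=N^\alpha$, the number of identifiable targets per pulse tends to $1/2,3/8,1/4,3/16,\dots$, with jumps at $\alpha=1/2,1/3,1/6,1/7,\dots$. We also prove, for all $M$, $N$ and $Q$, that on the order of $N\log(2Q/M)/\log(QN)$ targets are identifiable. This order is exact when the three parameters are powers of two and $M\le N$.
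\end{abstract}

\section{Introduction}
A frequency agile radar (FAR) transmits $N$ narrowband pulses on randomly selected carriers. Coherent processing of the echoes resolves each coarse range bin into $M$ fine range bins and $N$ Doppler bins. There are thus $MN$ unknowns and only $N$ samples, and recovery relies on the sparsity of the scene.

The number of targets that can be identified is set by the spark of the sensing matrix. {\it Huang et al.} \cite{Huang} prove that the spark equals $N+1$ almost surely when the carriers have a continuous distribution, so that $N/2$ targets are identifiable. {\it Mishra et al.} \cite{Mishra} extend this to continuous distributions on unions of subbands. A frequency synthesizer, however, offers a finite number $Q$ of carriers, and a small simulation in \cite{Huang} shows that the spark can then be deficient. For discrete carriers, the guarantees in \cite{Huang,Wang,CAESAR} are based on coherence; that of \cite{Huang} covers on the order of $\sqrt{N/\log MN}$ targets. A union bound over the determinants considered in \cite{Huang} restores the value $N/2$, but only for $Q$ exponentially large in $N$.

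We consider the question of how the spark depends on $Q$. General compressed sensing (CS) theory does not settle it. The restricted isometry bounds of \cite{RV,HR} concern independently sampled rows, and at best correspond to $N/\log^3N$ targets here; see also the recent refinement quoted in \cite[Sec.~7.3]{ILY}. Any bound that applies to all bounded unitary matrices of size $n$ must use on the order of $s\log s\log(n/s)$ rows for a wide range of sparsities $s$ \cite{BLLMR}. Linear sparsity was recently reached for random supports \cite{Chen}, which does not bound the spark.

We give two answers. The first is asymptotically exact, for $N$ a power of two and $M$ fixed. The guarantee $N/2$ survives to first order precisely when $Q/\sqrt N\to\infty$. For smaller $Q$ the number of identifiable targets follows the staircase of Table~\ref{tab}. The second answer is uniform in the parameters. The spark is at least a constant times $N\log(2Q/M)/\log(QN)$, and this is its true order for powers of two with $M\le N$. In particular, the common choice $Q=M$ then gives order $N/\log N$. The same proof shows that $O(s\log n)$ random rows of any one- or two-dimensional Fourier matrix of size $n$ have spark larger than $s$.

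\begin{table}[!t]
\centering
\caption{Limiting number of identifiable targets per pulse for $Q=N^{\alpha}$ carriers, $N$ a power of two and $M$ fixed}
\label{tab}
\begin{tabular}{cc|cc}
\toprule
$\alpha$ & Limit & $\alpha$ & Limit\\
\midrule
$(1/2,\infty)$ & $1/2$ & $(1/7,1/6)$ & $3/16$\\
$(1/3,1/2)$ & $3/8$ & $(1/14,1/7)$ & $1/8$\\
$(1/6,1/3)$ & $1/4$ & $(1/15,1/14)$ & $3/32$\\
\bottomrule
\end{tabular}
\end{table}

Our upper bounds adapt the well-known Dirac comb obstruction \cite{CRT,BLM}. The main work lies in the lower bounds. The first uses a $2$-adic valuation, in the tradition of Chebotar\"ev's theorem \cite{Tao} and of the characterization of full spark Fourier submatrices of prime power order \cite{ACM,OSW}. The new step is a quantitative congruence, which reduces all supports at once to a problem on boundedly many pulses. The second lower bound counts Fourier-sparse functions by the size of their support, a strategy used for Boolean functions in \cite{HRlist}. Our count rests on a variant of the hyperbolic cross argument of \cite{Sauer,DKP}.

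Section~\ref{sec:model} sets up the model, and Section~\ref{sec:review} collects the known results that we use. The theorems are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

We write $j:=\sqrt{-1}$ and $\omega_n:=e^{j2\pi/n}$. The integers modulo $n$ are denoted by $\ZZ_n$, the field with $p$ elements by $\FF_p$, and probability by $\PP(\cdot)$. Logarithms are natural unless a base is shown.

\section{Signal Model}\label{sec:model}
\subsection{Radar Returns Model}
We use the model analyzed in \cite[Sec.~IV]{Huang}. Pulse $n\in\{0,\dots,N-1\}$ has carrier frequency $f_c+Bc_n/Q$, where $B$ is the synthetic bandwidth. The codes $c_n$ are independent and uniform on $\{0,\dots,Q-1\}$. The number $Q$ is called $M^\star$ in \cite{Huang}. We assume $2\le M\le Q$ and $N\ge2$.

Targets lie on the range-Doppler grid, and the dependence of the Doppler shift on the carrier is neglected. If $x_{m,l}\in\mathbb C$ is the scattering coefficient in range bin $m$ and Doppler bin $l$, the noiseless return of pulse $n$ is
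\begin{equation}\label{equ:y}
y_n=\sum_{m=0}^{M-1}\sum_{l=0}^{N-1}x_{m,l}\,\omega_Q^{mc_n}\omega_N^{ln}.
\end{equation}

\subsection{Signal Model in Matrix Form}
Equation (\ref{equ:y}) reads $\bm y=\bm\Phi\bm x$, where $\bm\Phi\in\mathbb C^{N\times MN}$ has entries
\begin{equation}
[\bm\Phi]_{n,l+mN}=\omega_Q^{mc_n}\omega_N^{ln}.
\end{equation}
Two other forms will be useful. First, $y_n=f(c_n,n)$, where
\begin{equation}\label{equ:f}
f(c,n):=\sum_{m,l}x_{m,l}\,\omega_Q^{mc}\omega_N^{ln}
\end{equation}
is a function on $\ZZ_Q\times\ZZ_N$. Second, with $z_n:=\omega_Q^{c_n}$,
\begin{equation}\label{equ:g}
y_n=\sum_{m=0}^{M-1}g_m(n)z_n^m,\qquad g_m(n):=\sum_lx_{m,l}\,\omega_N^{ln}.
\end{equation}

If $N=PL$, a {\it block of length $L$} is a set of pulses $\{r+iP: 0\le i<L\}$ with $0\le r<P$. These $P$ blocks are disjoint, so their codes are independent.

\section{Review of Known Results}\label{sec:review}
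The spark of a matrix is the least number of its columns that are linearly dependent. All vectors with at most $K$ nonzero entries are determined by their measurements, and recovered by $\ell_0$ minimization, if and only if $2K$ is less than the spark \cite{DE}. The number of identifiable targets is therefore
\begin{equation}
K_{\max}:=\lceil\Sp(\bm\Phi)/2\rceil-1\le N/2.
\end{equation}

We need two facts from number theory. Fix an extension $v$ of the $2$-adic valuation to the algebraic numbers, with $v(2)=1$ and $v(0)=\infty$. Thus $v(ab)=v(a)+v(b)$ and $v(a+b)\ge\min\{v(a),v(b)\}$. Let $\OO:=\{a:v(a)\ge0\}$. The units of this ring are the elements of valuation zero. The valuation of a vector, sequence or polynomial is the least valuation of its entries or coefficients. By Gauss's lemma it is additive on products of polynomials.

\begin{lemma}[{\cite[Chs.~1, 2]{Wash}}]\label{lem:roots}
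Let $\xi\ne1$ be a root of unity of order $r$. Then $v(\xi-1)=2/r$ if $r$ is a power of two, and $v(\xi-1)=0$ otherwise.
\end{lemma}
Consequently, for $0<\theta\le1$ and any algebraic $a$,
\begin{equation}\label{equ:ball}
\left|\{\xi\text{ a root of unity}: v(\xi-a)\ge\theta\}\right|\le2/\theta.
\end{equation}
Indeed, the order of the ratio of two such roots is a power of two not exceeding $2/\theta$.

\begin{Thm}[{Linnik, \cite[Ch.~18]{IK}}]\label{thm:linnik}
There is an absolute constant $C_0$ such that for every $n\ge2$ some prime $p\equiv1\pmod n$ satisfies $p\le n^{C_0}$.
\end{Thm}

\section{Spark of FAR with Finitely Many Carriers}\label{sec:main}
We first construct sparse null vectors of $\bm\Phi$. The two main theorems then show that no much sparser ones exist.

\subsection{Null Vectors Supported on a Block}
\begin{lemma}\label{lem:comb}
Let $N=PL$ and $1\le m<M$. Suppose that on some block the sequence $(z_{r+iP}^m)_{0\le i<L}$ has at most $k$ nonzero discrete Fourier coefficients. Then $\Sp(\bm\Phi)\le(k+1)N/L$.
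\end{lemma}
\begin{proof}
Write $z^m_{r+iP}=\sum_{b\in\mathcal B}a_b\omega_L^{bi}$ with $|\mathcal B|\le k$, and put
\begin{equation*}
f(c,n)=\Big(\sum_{u=0}^{P-1}\omega_N^{uL(n-r)}\Big)\Big(\omega_Q^{mc}-\sum_{b\in\mathcal B}a_b\omega_N^{b(n-r)}\Big).
\end{equation*}
At the points $(c_n,n)$, the first factor vanishes off the block and the second vanishes on it. Expanding gives the form (\ref{equ:f}), with exactly $P$ nonzero coefficients in range bin $m$ and at most $kP$ in range bin $0$.
\end{proof}

\subsection{Exact Asymptotics}
For an integer $t\ge1$, let $L\geq 2$ be the power of two with $L\le t+1<2L$, and define
\begin{equation}\label{equ:sigma}
\sigma_t:=\begin{cases}2/L,& L-1\le t\le2L-3,\\ 3/(2L),& t=2L-2.\end{cases}
\end{equation}
The sequence begins $1,\frac34,\frac12,\frac12,\frac12,\frac38,\frac14$.

\begin{Thm}\label{thm:stair}
Fix $M\ge2$, $t\ge1$ and $\epsilon>0$. There is a constant $C=C(M,t,\epsilon)$ such that, for every power of two $N\ge C$ and every integer $Q\ge M$,
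\begin{align}
\PP\big(\Sp(\bm\Phi)>\sigma_tN\big)&\le\exp\Big(-\frac{N}{(t+2)Q^t}\Big),\label{equ:up}\\
\PP\big(\Sp(\bm\Phi)\le(\sigma_t-\epsilon)N\big)&\le\frac{CN}{Q^{t+1}}.\label{equ:low}
\end{align}
\end{Thm}
\begin{proof}
See Appendix~\ref{app:stair}.
\end{proof}
Informally, if $Q^t\ll N\ll Q^{t+1}$, then some short block shows $t$ coincidences among its carriers, and none shows $t+1$. The number $\sigma_t$ is the smallest relative spark that $t$ coincidences can cause. No assumption on the factorization of $Q$ is needed.

\begin{corollary}\label{cor:stair}
Fix $M\ge2$, and let $N\to\infty$ through powers of two with $Q=Q(N)\ge M$. The following limits hold in probability.
\begin{enumerate}
\item $K_{\max}/N\to1/2$ if and only if $Q/\sqrt N\to\infty$.
\item If $\log Q/\log N\to\alpha$, then for $L=2,4,8,\dots$,
\begin{equation*}
\frac{K_{\max}}N\to\begin{cases}\dfrac1L,&\dfrac1{2L-2}<\alpha<\dfrac1{L-1},\\[2ex]
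\dfrac3{4L},&\dfrac1{2L-1}<\alpha<\dfrac1{2L-2}.\end{cases}
\end{equation*}
\end{enumerate}
\end{corollary}
\begin{proof}
If $Q/\sqrt N\to\infty$, apply (\ref{equ:low}) with $t=1$. Otherwise $Q^2\le aN$ along a subsequence, for some constant $a$. There (\ref{equ:up}) with $t=2$ gives $K_{\max}\le3N/8$ with probability at least $1-e^{-1/(4a)}$.

For the first range of $\alpha$, use (\ref{equ:up}) with $t=L-1$ and (\ref{equ:low}) with $t=2L-3$. For the second, use both with $t=2L-2$.
\end{proof}

\subsection{A Bound Uniform in All Parameters}
The constant in Theorem~\ref{thm:stair} depends on $M$, so that theorem does not address the case where $Q$ is a small multiple of $M$. The next one does. Define
\begin{equation}
\kappa:=\frac{N\log(2Q/M)}{\log(QN)}.
\end{equation}

\begin{Thm}\label{thm:order}
There is an absolute constant $c_0>0$ such that, for all integers $2\le M\le Q$ and $N\ge2$,
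\begin{equation}\label{equ:orderlow}
\PP\big(\Sp(\bm\Phi)\le c_0\kappa\big)\le\frac1{QN}.
\end{equation}
If $M$, $Q$ and $N$ are powers of two and $M\le N$, then also
\begin{equation}\label{equ:orderup}
\PP\big(\Sp(\bm\Phi)>24\kappa\big)\le\exp\Big(-\frac{\sqrt N}{\log_2(2N)}\Big).
\end{equation}
\end{Thm}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}
For powers of two with $M\le N$, the number of identifiable targets is thus proportional to $N$ exactly when $Q/M$ is at least a fixed positive power of $N$. When $Q/M$ is bounded it has order $N/\log N$, however large $Q$ is.

The proof also applies to the usual sampling model of CS.
\begin{corollary}\label{cor:dft}
Let $Q,s\ge1$ and $N\ge2$. Draw at least $140C_0\,s\log(QN)$ rows of the Fourier matrix of $\ZZ_Q\times\ZZ_N$ independently and uniformly. With probability at least $1-1/(QN)$, the resulting matrix has no nonzero null vector with at most $s$ nonzero entries.
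\end{corollary}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}
This order cannot be improved in general. If $Q=1$ and $s$ divides $N$, the rows must meet every residue class modulo $s$, which takes about $s\log s$ draws \cite{CRT,BLM}. By \cite{BLLMR}, the corresponding statement for Hadamard matrices is false.

\section{Numerical Examples}\label{sec:ex}
The constants in our lower bounds are too weak to be informative at practical sizes. Lemma~\ref{lem:comb}, on the other hand, can be evaluated in closed form. We do so in the model (\ref{equ:y}) for two parameter sets of \cite{Huang}, taking $L=4$, $k=1$ and $m=M/2$.

The field experiment has $N=512$, $M=32$ and $Q=64$. Then $z_n^{16}$ is a uniform fourth root of unity. Of the $256$ possible sequences on a block, $16$ have a single Fourier coefficient. There are $128$ blocks, so $K_{\max}\le127$ with probability at least $1-(15/16)^{128}>0.999$. Continuous carriers would give $K_{\max}=256$.

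The recovery simulations have $N=64$ and $M=Q=8$. Then $z_n^4=\pm1$, and $4$ of the $16$ possible sequences qualify. Hence $K_{\max}\le15$ with probability at least $1-(3/4)^{16}>0.98$, against $32$ for continuous carriers.

\section{Conclusion}\label{sec:con}
We determined how the number of targets identifiable by FAR depends on the number of carriers when $N$ is a power of two. For fixed $M$, the first-order guarantee $N/2$ needs $Q\gg\sqrt N$ and no more, and smaller powers of $N$ give an explicit staircase. When $M\le N$ and $Q$ are also powers of two, the order is $N\log(2Q/M)/\log(QN)$ throughout, and this order is a lower bound for all sizes.

These results concern uniqueness for noiseless on-grid scenes. They provide neither an efficient algorithm nor stability under noise. We also leave open the leading constant when $Q/M$ is bounded, and the number of carriers needed for the spark to equal $N+1$ exactly.

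\appendices
\section{Proof of Theorem \ref{thm:stair}}\label{app:stair}
The lower bound follows from three lemmas. The first shows that a sequence with few Doppler components is $2$-adically close to a polynomial of low degree on every block, whatever its frequencies are. The second bounds the probability that such sequences satisfy the equations of one block. The third evaluates the exponent in that bound.

Let $S$ be the cyclic shift, $(Sg)(n)=g(n+1)$, and put $\Delta:=S-1$. Throughout, $D\ge2$ is a power of two.

\begin{lemma}\label{lem:local}
Let $N=PD$ be a power of two. Let $g:\ZZ_N\to\OO$ be a linear combination of $k$ of the sequences $n\mapsto\omega_N^{ln}$. Then, for every integer $J\ge k/P+1$,
\begin{equation}
v\big((S^P-1)^Jg\big)\ge2/D.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $k\ge1$. Put $\varpi:=\omega_N-1$, so that $v(\varpi)=2/N$. For each of the $k$ frequencies $l$, the number $\beta_l:=(\omega_N^l-1)/\varpi$ lies in $\OO$. The monic polynomial $\chi(Z):=\prod_l(Z-\beta_l)$ satisfies $\chi(\Delta/\varpi)g=0$.

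The remainder of $Z^{JP}$ on division by $\chi$ is $\sum_{i<k}a_iZ^i$ with $a_i\in\OO$. Hence
\begin{equation*}
\Delta^{JP}g=\sum_{i<k}a_i\varpi^{JP-i}\Delta^ig.
\end{equation*}
Since $JP-i\ge P$, the right side has valuation at least $2P/N=2/D$. Finally, $P$ is a power of two, so $(S-1)^P\equiv S^P-1$ modulo $2$, and $v(2)=1\ge2/D$.
\end{proof}

Let $J_0,\dots,J_{M-1}$ be positive integers with
\begin{equation}
\rho:=\frac1D\sum_mJ_m<1.
\end{equation}
For $A\subset\ZZ_D$, let $U_m(A)$ be the space of sequences $h:\ZZ_D\to\FF_2$ that vanish outside $A$ and satisfy $\Delta^{J_m}h=0$. Put $e(A):=\sum_m\dim U_m(A)$.

An element of $U_m(A)$ is determined by any $J_m$ cyclically consecutive values. By averaging, some window of that length contains at most $J_m|A|/D$ points of $A$. Therefore
\begin{equation}\label{equ:dim}
e(A)\le\rho|A|.
\end{equation}
Call $A$ {\it admissible} if $U_m(A)\ne0$ for at least two values of $m$, and define
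\begin{equation}
\tau:=\min_{A\text{ admissible}}\big(|A|-e(A)+1\big).
\end{equation}

\begin{lemma}\label{lem:prob}
Let $z_i$, $i\in\ZZ_D$, be independent uniform $Q$-th roots of unity. Let $\mathcal E$ be the event that there are sequences $h_0,\dots,h_{M-1}:\ZZ_D\to\OO$, at least one value of which is a unit, such that for all $m$ and $i$,
\begin{equation}\label{equ:event}
v(\Delta^{J_m}h_m)\ge\frac2D,\qquad\sum_{m=0}^{M-1}h_m(i)z_i^m=0.
\end{equation}
Then $\PP(\mathcal E)\le C_1Q^{-\tau}$, where $C_1$ depends only on $D$ and $M$.
\end{lemma}
\begin{proof}
Suppose that $\mathcal E$ holds. We find a set $A$ and fewer than $e(A)$ of its positions whose carriers leave only boundedly many choices for the other carriers in $A$.

{\it Step 1: choice of $A$.} Put $v_i:=\min_mv(h_m(i))$ and $\eta_r:=(2/D)(2D)^{-r}$. At most $D-1$ of the $v_i$ are positive. So one of the intervals $(\eta_{r+1},\eta_r]$, $0\le r<D$, contains none of them. Write $\eta:=\eta_r$ and $A:=\{i:v_i\le\eta/(2D)\}$. Then $v_i>\eta$ outside $A$.

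Since $\eta\le1$, the ring $\mathcal R:=\OO/\{a:v(a)\ge\eta\}$ is a vector space over $\FF_2$. The image of $h_m$ in $\mathcal R^D$ satisfies the $\FF_2$-linear equations that define $U_m(A)$, so it lies in $U_m(A)\otimes\mathcal R$. At a position with $v_i=0$, the vanishing sum in (\ref{equ:event}) must contain at least two units. Hence $A$ is admissible.

{\it Step 2: a matrix with an approximate null vector.} Put $e:=e(A)$, so that $2\le e<|A|\le D$. Fix in advance a basis of each $U_m(A)$, and regard its elements as integer sequences with entries $0$ and $1$. A coordinate vector $\bm w\in\OO^e$ then defines $M$ sequences $h_m^{\bm w}$, and polynomials
\begin{equation*}
G_{i,\bm w}(Z):=\sum_mh^{\bm w}_m(i)Z^m,\qquad i\in A.
\end{equation*}
Define the $|A|\times e$ matrix $\bm B$ by $[\bm B\bm w]_i=G_{i,\bm w}(z_i)$. Its entries lie in $\OO$, and its row $i$ depends only on $z_i$.

By Step 1, some $\bm b\in\OO^e$ satisfies $v(h_m^{\bm b}-h_m)\ge\eta$ for all $m$. It follows that
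\begin{equation}\label{equ:b}
v(\bm b)=0,\quad v(\bm B\bm b)\ge\eta,\quad v(G_{i,\bm b})\le\frac{\eta}{2D}\ \ (i\in A).
\end{equation}

{\it Step 3: choice of the determining positions.} Let $\delta_u$ be the least valuation of a $u\times u$ minor of $\bm B$, with $\delta_0:=0$. Every $e\times e$ submatrix $\bm B'$ satisfies $\det(\bm B')\bm b={\rm adj}(\bm B')\bm B'\bm b$. So $\delta_e\ge\eta$ by (\ref{equ:b}).

Let $u\le e-1$ be the least index with $\delta_{u+1}\ge(u+1)\eta/e$. Then $\delta_u\le u\eta/e$, and hence
\begin{equation}\label{equ:gaps}
\delta_{u+1}-\delta_u\ge\eta/D,\qquad\eta-\delta_u\ge\eta/D.
\end{equation}
Choose a row set $I$ and a column set $I'$, both of size $u$, with $v(\det\bm B_{I,I'})=\delta_u$. Put
\begin{equation*}
W:=\{\bm w\in\OO^e:[\bm B\bm w]_i=0\text{ for all }i\in I\}.
\end{equation*}
We claim the following.
\begin{itemize}
\item[(a)] Some $\bm w\in W$ has $v(G_{i,\bm w})\le\eta/(2D)$ for all $i\in A$.
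\item[(b)] Every $\bm w\in W$ has $v(G_{i,\bm w}(z_i))\ge\eta/D$ for all $i\in A\setminus I$.
\end{itemize}

For (a), let $\bm b'$ be the vector supported on $I'$ for which $\bm B\bm b'$ and $\bm B\bm b$ agree on $I$. Cramer's rule gives $v(\bm b')\ge\eta-\delta_u\ge\eta/D$. By (\ref{equ:b}), $\bm w=\bm b-\bm b'$ has the required property.

For (b), take the columns $I'$ of $\bm B$ together with the column $\bm B\bm w$, restricted to the rows $I\cup\{i\}$. The determinant of this matrix is $\pm[\bm B\bm w]_i\det\bm B_{I,I'}$. It is also an $\OO$-linear combination of minors of $\bm B$ of size $u+1$. Now apply (\ref{equ:gaps}).

{\it Step 4: the probability.} Fix $r$, an admissible $A$, and $I\subset A$ with $|I|<e(A)$. There are at most $D4^D$ such triples, and it suffices to bound the probability of (a) and (b) for each.

Condition on $(z_i)_{i\in I}$, which determines $W$. If (a) holds, fix one such $\bm w$ as a function of these variables. For $i\in A\setminus I$, write
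\begin{equation*}
G_{i,\bm w}(Z)=\gamma\prod_k(\alpha_kZ-\beta_k),
\end{equation*}
with fewer than $M$ linear factors, each of valuation zero. Gauss's lemma gives $v(\gamma)\le\eta/(2D)$. So (b) forces
\begin{equation*}
v(\alpha_kz_i-\beta_k)\ge\theta:=\frac{\eta}{2DM}
\end{equation*}
for some $k$. As $z_i$ is a unit and one of $\alpha_k,\beta_k$ is a unit, both must be units. By (\ref{equ:ball}), this leaves at most $2M/\theta$ values for $z_i$.

The variables $z_i$, $i\in A\setminus I$, are conditionally independent, and there are at least $\tau$ of them. The probability is therefore at most $(2M/\theta)^DQ^{-\tau}$. Since $\theta$ is bounded below in terms of $D$ and $M$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:tau}
Let $L$ be a power of two with $2\le L\le D$. If $\rho<2/L$, then $\tau\ge2L-2$. If $\rho<3/(2L)$, then $\tau\ge2L-1$.
\end{lemma}
\begin{proof}
Assume $\rho<2/L$. Let $A$ be admissible, and put $a:=|A|$ and $e:=e(A)\ge2$.

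Of two indices $m$ with $U_m(A)\ne0$, at least one has $J_m<D/L$. Take a nonzero $h\in U_m(A)$ for that index. Over $\FF_2$,
\begin{equation*}
\Delta^{D/L}=S^{D/L}-1,\qquad\Delta^{D/L-1}=1+S+\dots+S^{D/L-1},
\end{equation*}
and both operators annihilate $h$. So $h$ has period $D/L$, and each period contains a positive even number of ones. Thus $a\ge2L$. This proves the first claim for $e\le3$ and the second for $e=2$.

If $e\ge4$, then (\ref{equ:dim}) gives
\begin{equation*}
a-e>e(L/2-1)\ge2L-4.
\end{equation*}
If $e\ge3$ and $\rho<3/(2L)$, it gives
\begin{equation*}
a-e>e(2L/3-1)\ge2L-3.
\end{equation*}
Since $a-e$ is an integer, both claims follow.
\end{proof}

\begin{proof}[Proof of (\ref{equ:low})]
Let $L$ be as in (\ref{equ:sigma}). Fix a power of two $D\ge L$ with $D>2M/\epsilon$, and write $N=PD$.

Suppose that $\bm\Phi\bm x=\bm0$, where $\bm x\ne\bm0$ has at most $(\sigma_t-\epsilon)N$ nonzero entries. The entries of $\bm\Phi$ are algebraic, so we may take $\bm x$ algebraic. Scale it so that the least valuation of the numbers $g_m(n)$ in (\ref{equ:g}) is zero.

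Let $k_m$ be the number of nonzero entries in range bin $m$, and put $J_m:=\lceil k_m/P\rceil+1$. Then
\begin{equation*}
\rho\le\sigma_t-\epsilon+2M/D<\sigma_t\le1.
\end{equation*}
By Lemma~\ref{lem:tau}, $\tau\ge t+1$ in both cases of (\ref{equ:sigma}).

Choose a block of length $D$ on which some $g_m$ takes a unit value, and put $h_m(i):=g_m(r+iP)$. By Lemma~\ref{lem:local} and (\ref{equ:g}), these sequences satisfy (\ref{equ:event}) for the carriers of that block. There are at most $N$ blocks and at most $D^M$ vectors $(J_m)$. Lemma~\ref{lem:prob} and the union bound give a probability of at most $C_1D^MNQ^{-(t+1)}$.
\end{proof}

\begin{proof}[Proof of (\ref{equ:up})]
Let $t\le2L-3$. A block of length $L\le t+1$ has a constant code with probability $Q^{-(L-1)}\ge Q^{-t}$. In that case Lemma~\ref{lem:comb}, with $m=k=1$, gives $\Sp(\bm\Phi)\le2N/L$.

Let $t=2L-2$. On a block of length $2L=t+2$, the code has period two with probability $Q^{-t}$. In that case Lemma~\ref{lem:comb}, with $m=1$ and $k=2$, gives $\Sp(\bm\Phi)\le3N/(2L)$.

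In both cases there are at least $N/(t+2)$ independent blocks, which proves (\ref{equ:up}).
\end{proof}

\section{Proofs of Theorem \ref{thm:order} and Corollary \ref{cor:dft}}\label{app:order}
We pass to a finite field of polynomial size, count the functions that could be missed by the samples, and apply a union bound.

\subsection{Reduction to a finite field}
By Theorem~\ref{thm:linnik}, choose a prime $p\equiv1\pmod{QN}$ with $QN<p\le(QN)^{C_0}$. There is a ring homomorphism $\ZZ[\omega_{QN}]\to\FF_p$ that sends $\omega_{QN}$ to an element of order $QN$. Denote the images of $\omega_Q$ and $\omega_N$ by $\bar\omega_Q$ and $\bar\omega_N$.

Let $\mathcal F_s$ be the set of nonzero functions
\begin{equation}\label{equ:fp}
f(c,n)=\sum_{m=0}^{Q-1}\sum_{l=0}^{N-1}x_{m,l}\,\bar\omega_Q^{mc}\bar\omega_N^{ln},\qquad x_{m,l}\in\FF_p,
\end{equation}
on $\ZZ_Q\times\ZZ_N$ that have at most $s$ nonzero coefficients. The coefficients are determined by $f$, since distinct characters are linearly independent.

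Vanishing minors remain zero under the homomorphism. So if $\Sp(\bm\Phi)\le s$, then some $f\in\mathcal F_s$ that involves only indices $m<M$ vanishes at every $(c_n,n)$.

Let $\mu(f)$ be the fraction of $\ZZ_Q\times\ZZ_N$ on which $f\ne0$. We recall the uncertainty principle (see, e.g., \cite{EKL})
\begin{equation}\label{equ:unc}
\mu(f)\ge1/s,\qquad f\in\mathcal F_s.
\end{equation}
To see it, note that the translates of $f$ span a space of dimension at most $s$. The supports of a basis chosen among them must cover the group.

\subsection{Counting sparse functions}
\begin{lemma}\label{lem:count}
For every integer $w\ge1$, at most $p^{68w}$ functions $f\in\mathcal F_s$ satisfy $\mu(f)\le w/s$.
\end{lemma}
\begin{proof}
Let $k_l$ be the number of nonzero coefficients of $f$ with second index $l$. For $0\le i\le\log_2Q$, let $\nu_i$ be the number of $l$ with $k_l\ge2^i$, rounded up to a power of two if it is positive. Call $(\nu_i)$ the {\it profile} of $f$. Then
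\begin{equation*}
\sum_i2^i\nu_i\le2\sum_l\sum_{i:\,2^i\le k_l}2^i\le4s.
\end{equation*}
A profile is a nonincreasing sequence of length at most $\log_2Q+1$, with values in a fixed set of size at most $\log_2N+3$. So there are at most $8QN$ profiles.

Associate with a profile the image $T$ in $\ZZ_Q\times\ZZ_N$ of
\begin{equation*}
\bigcup_i\{(c,n):0\le c<2^{i+2},\ 0\le n<2\nu_i\}.
\end{equation*}
It has $|T|\le32s$ elements. We claim that two functions $f,f'$ with this profile that agree on a translate of $T$ are equal.

Suppose not, and write $(f-f')(c,n)=\sum_lh_l(c)\bar\omega_N^{ln}$. Among the indices $l$ with $h_l\ne0$, choose $l_0$ to minimize $\max(k_l,k'_l)$, where $k_l'$ refers to $f'$. Let $i$ satisfy
\begin{equation*}
2^i\le\max(k_{l_0},k'_{l_0})<2^{i+1}.
\end{equation*}
Every $l$ with $h_l\ne0$ has $k_l\ge2^i$ or $k_l'\ge2^i$, so there are at most $2\nu_i$ such indices.

For each of $2^{i+2}$ consecutive values of $c$, the function $f-f'$ vanishes at $2\nu_i$ consecutive values of $n$. The Vandermonde determinant then gives $h_l(c)=0$ for all $l$. In particular, $h_{l_0}$ has $2^{i+2}$ consecutive zeros. But it is a combination of fewer than $2^{i+2}$ characters, so a second Vandermonde determinant gives $h_{l_0}=0$. This contradiction proves the claim.

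By averaging, some translate of $T$ contains at most $|T|\mu(f)\le32w$ points of the support of $f$. The profile, this translate, and the positions and values of those points determine $f$. The number of functions is therefore at most
\begin{equation*}
8QN\cdot QN\cdot(QNp)^{32w}\le p^{4+64w}\le p^{68w}.\qedhere
\end{equation*}
\end{proof}

The sampling sets of \cite{Sauer,DKP} serve all profiles at once and have size of order $s\log s$. Recording the profile separately is what saves a logarithm here.

\subsection{The lower bounds}
Take $c_0:=1/(280C_0)$ and $s:=\lfloor c_0\kappa\rfloor$. We may assume $s\ge1$. Put
\begin{equation*}
\lambda:=\max\{1,\log(Q/M)\}\ge\tfrac12\log(2Q/M).
\end{equation*}
These choices give $\lambda N/(2s)\ge70\log p$.

Let $f\in\mathcal F_s$ involve only indices $m<M$. Let $\mu_n$ be the fraction of $c$ with $f(c,n)\ne0$. For fixed $n$, $f$ is a polynomial of degree less than $M$ in $\bar\omega_Q^c$. So either $\mu_n=0$ or $1-\mu_n\le M/Q$. Together with $1-\mu_n\le e^{-\mu_n}$, this shows that $1-\mu_n\le e^{-\lambda\mu_n}$. By independence,
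\begin{equation}\label{equ:miss}
\PP\big(f(c_n,n)=0\text{ for all }n\big)\le e^{-\lambda N\mu(f)}.
\end{equation}

Group the functions by $w:=\lceil s\mu(f)\rceil$. By (\ref{equ:unc}), $\mu(f)\ge w/(2s)$, so (\ref{equ:miss}) is at most $p^{-70w}$. Lemma~\ref{lem:count} now yields
\begin{equation*}
\PP\big(\Sp(\bm\Phi)\le s\big)\le\sum_{w\ge1}p^{68w}p^{-70w}\le\frac1{QN},
\end{equation*}
which is (\ref{equ:orderlow}).

For Corollary~\ref{cor:dft}, let $n_0\ge140s\log p$ be the number of rows. They all miss the support of a given $f\in\mathcal F_s$ with probability $(1-\mu(f))^{n_0}\le p^{-70w}$. The same reduction and the same sum complete the proof.

\subsection{The upper bound}
Put $R:=2Q/M\geq 2$. The variables $z_n^{M/2}$ are independent uniform $R$-th roots of unity. Let $L\ge1$ be the largest power of two with $R^{L-1}\le\sqrt N$. Then $L\le\log_2(2N)\le N$, so $L$ divides $N$. Maximality gives $L>\log N/(4\log R)$.

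On each of the $N/L$ blocks of length $L$, the sequence $z_n^{M/2}$ is constant with probability at least $N^{-1/2}$. Hence, except with probability at most $e^{-\sqrt N/L}$, Lemma~\ref{lem:comb} gives
\begin{equation*}
\Sp(\bm\Phi)\le\frac{2N}L\le8N\min\Big\{1,\frac{\log R}{\log N}\Big\}.
\end{equation*}
Since $M\le N$, we have
\begin{equation*}
\log(QN)\le\log R+2\log N\le3\max\{\log R,\log N\}.
\end{equation*}
The bound on the spark is therefore at most $24\kappa$, which proves (\ref{equ:orderup}).

\end{document}
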